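# The Exact Number of Hyperballs Needed to Estimate the State and Unknown Input of Generic Nonlinear Systems under Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth, time-invariant, discrete-time systems with bounded noise on a bounded operating box. There are $n$ states, $m$ known inputs, $p\ge1$ unknown inputs and $l$ sensors. At each step, an adversary may overwrite any $s$ of the sensors. For every estimation delay, we determine the least number of hyperballs with which an observer can enclose the state and the unknown input of a generic system, with radii that vanish with the noise. The number is finite exactly when $l>p+s$, so most sensors may be corrupted. In that case, for large delays, it is at most
$$2\left\lfloor\frac{l+m}{l-p-s}\right\rfloor-1$$
in every state dimension, with equality when $n\ge m+p+s$. A finite-memory observer attains the optimal number on an open and dense set of systems, with Hölder radii and without any rank, detectability or excitation assumption. On a nonempty open set, no observer can use fewer hyperballs. When the optimal number is one, the radius is generically at most linear in the noise bound.

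## 1 Introduction

### 1.1 Motivation

Khajenejad and Yong [1] study observers that enclose the state and the unknown input of a nonlinear system in hyperballs. They are motivated by false data injection into actuators and sensors, and they use estimates of fixed order because exact compatible sets grow in complexity. Their design needs a rank condition, a quadratic constraint on the dynamics and feasible matrix inequalities. It replaces a nonlinear output map by an affine one plus a bounded error, so its radii need not vanish with the noise.

When such a design fails, one would like to know whether the method or the data are at fault. Can the compatible set be covered by a fixed number of small hyperballs? How many are needed, and must that number grow with the size of the plant? This paper answers these questions for generic systems.

### 1.2 Literature Review

For linear systems, the existence of unknown input observers is governed by strong detectability [2]. For nonlinear systems without inputs, Takens [3] and Aeyels [4] showed that $2n+1$ samples of a generic output determine the state. Sauer, Yorke and Casdagli [5] developed the polynomial perturbation method that we also use. With *known* inputs, observability is generic when outputs outnumber inputs. This is due to Gauthier and Kupka [6] in continuous time, and to Ammar and Vivalda [7] in discrete time. The latter is the closest predecessor of this work.

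Stark et al. [8] treat typical forcing sequences, with a reconstruction that depends on the forcing. Barański, Gutman and Śpiewak [9] reduce the number of samples by discarding a null set of states. Neither setting covers inputs chosen by an adversary. In continuous time, Busvelle and Gauthier [10] show that one unknown function is generically identifiable from three outputs. Levin [11] constructs continuous observations with boundedly many states per output sequence, for minimal systems of small mean dimension.

In secure estimation, unique reconstruction requires that fewer than half of the sensors be attacked [12, 13]. The nonlinear design in [14] handles actuator and sensor attacks on fixed channels. Going past one half by returning several candidates is the idea of list decoding, and our number $L$ below resembles the generalized Singleton bound [15].

### 1.3 Contribution

We give a formula for the optimal number of hyperballs, valid for all $n,p\ge1$, all $m$, $l$ and $s$ with $l>p+s$, and all delays. Theorem 1 attains it on an open and dense set of smooth systems on a box. Theorem 2 is the matching lower bound, which holds against observers with unlimited memory. Theorem 3 gives linear radii in the single-hyperball case.

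Compatible trajectories may branch, merge and revisit each other's points. Revisits make the equations at different times dependent, which defeats a direct dimension count. We resolve this by sorting points according to the number of times at which they occur (Lemma 2).

The results concern what the data determine. The observer solves nonconvex problems of fixed size, and we make no claim of computational efficiency.

## 2 Preliminary Material

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $t^+=\max(t,0)$, and $M^\dagger$ for the pseudoinverse. The subvector of $y$ indexed by $S$ is $y_S$. Time intervals consist of integers.

Let $\mathcal X\subset\mathbb R^n$, $\mathcal U\subset\mathbb R^m$ and $\mathcal D\subset\mathbb R^p$ be compact boxes with nonempty interior. Put $\mathcal Z=\mathcal X\times\mathcal U\times\mathcal D$ and $\nu=n+m+p$, and write points as $z=(x,u,d)$. A *system* is a map $F=(f,h):\mathcal Z\to\mathbb R^n\times\mathbb R^l$.

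The space of $r$ times continuously differentiable systems is $C^r$. The space of polynomial systems of degree at most $D$ is $\Theta_D$. A subset of $\Theta_D$ is *thin* if it lies in a proper algebraic subset. Closures and finite unions of thin sets are thin.

### 2.2 Structural Properties

**Definition 1 (Pattern).** A pattern consists of finite sets $\mathsf V,\mathsf U,\mathsf Y,\mathsf E$, a set $\mathsf S\subset\mathsf E\times\{1,\dots,l\}$, and maps
$$\mathrm{tail},\mathrm{head}:\mathsf E\to\mathsf V,\qquad \mathrm{in}:\mathsf E\to\mathsf U,\qquad \mathrm{out}:\mathsf S\to\mathsf Y.$$
A system *realizes* the pattern if one can assign values $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R$ and $d\in\mathbb R^p$ to the elements of $\mathsf V,\mathsf U,\mathsf Y,\mathsf E$, respectively, so that the points $z_e=(x_{\mathrm{tail}(e)},u_{\mathrm{in}(e)},d_e)$ are pairwise distinct and
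$$f(z_e)=x_{\mathrm{head}(e)}\quad(e\in\mathsf E),\qquad h_j(z_e)=y_{\mathrm{out}(e,j)}\quad((e,j)\in\mathsf S).$$
The *freedom* of the pattern is the number of unknowns minus the number of equations:
$$n|\mathsf V|+m|\mathsf U|+|\mathsf Y|+p|\mathsf E|-n|\mathsf E|-|\mathsf S|.$$

This count is in the spirit of Hrushovski's predimension [16]. All proofs are given in the Appendix.

**Lemma 1.** *Let $D\ge P-1$. The systems in $\Theta_D$ that realize some pattern with $|\mathsf E|\le P$ and negative freedom form a thin set.*

We pass from polynomial to smooth systems with the following known result.

**Proposition 1 (Kergin Interpolation [17, 18]).** *Let $g$ be of class $C^{P-1}$ on $\mathcal Z$, and let $z_0,\dots,z_{P-1}\in\mathcal Z$. The polynomial*
$$\mathcal Kg(z)=\sum_{j=0}^{P-1}\int_{t_i\ge0,\ \sum t_i\le1}\mathrm D^jg\Big(z_0+\sum_{i=1}^jt_i(z_i-z_0)\Big)[z-z_0,\dots,z-z_{j-1}]\,dt$$
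*has degree at most $P-1$ and agrees with $g$ at these points. In particular, $\sup_{\mathcal Z}\|\mathcal Kg\|\le C\|g\|_{C^{P-1}}$, with $C$ independent of the points.*

## 3 Problem Statement

***System Assumptions.*** Let $n,p\ge1$, $m\ge0$ and $0\le s<l$. Consider
$$x_{k+1}=f(x_k,u_k,d_k)+w_k,\qquad y_k=h(x_k,u_k,d_k)+v_k+e_k.\tag{1}$$
The noise satisfies $\|w_k\|,\|v_k\|\le\eta$, and $z_k=(x_k,u_k,d_k)$ remains in $\mathcal Z$. The observer knows $F$, $\mathcal Z$, $\eta$, $s$ and the *data* $(u_k,y_k)$. About the initial state it knows only that $x_0\in\mathcal X$.

***Unknown Input (or Attack) Signal Assumptions.*** The sequence $d_k\in\mathcal D$ is arbitrary. Each $e_k$ has at most $s$ nonzero entries. These entries may have any size, and their positions may change at every step.

**Definition 2 (Compatibility).** A sequence $z_k=(x_k,u_k,d_k)\in\mathcal Z$, $k\in I$, is *$\eta$-compatible* with the data on an interval $I$ if:

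1. $\|x_{k+1}-f(z_k)\|\le\eta$ whenever $k,k+1\in I$;
2. for each $k\in I$, some set $S$ of $l-s$ sensors satisfies $\|(y_k-h(z_k))_S\|\le\eta$.

An *observer of order $c$ and delay $\tau\ge0$* is any rule that maps the data on $[0,k]$ to $c$ hyperballs whose union contains $z_{k-\tau}$ for every compatible sequence.

**Problem 1.** For each $\tau$, find the least $c$ such that all systems in an open and dense set admit an observer of order $c$ whose radii tend to zero with $\eta$, uniformly in the data and in all large $k$.

The answer involves
$$a=l-p-s,\qquad q=l+m,$$
and, when $a\ge1$,
$$L=\lfloor q/a\rfloor\ge1,\qquad \sigma=a(L+1)-q\ge1.$$
At each step, every candidate point must satisfy $a$ net conditions, while the data supply $q$ free numbers. So $L$ separate candidates can be sustained indefinitely, whereas $L+1$ candidates cost $\sigma$ conditions per step. We will show that the answer to Problem 1 is
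$$\boxed{K(\tau)=\max\left\{\left\lfloor\frac{2nL+q+(n-\sigma\tau)^+}{n+a}\right\rfloor,\ \left\lfloor\frac{q(\tau+1)+nL}{a(\tau+1)}\right\rfloor\right\}.}\tag{2}$$

## 4 Fixed-Order Set-Valued Observer Framework

### 4.1 System Transformation

In [1], the actuator attack is lumped into an unconstrained additive term. With time-invariant maps and our sensor attack model, this gives
$$\bar x_{k+1}=\bar f(\bar x_k,u_k)+G\bar d_k+\bar w_k,\qquad y_k=\mu(\bar x_k,u_k)+v_k+e_k.\tag{3}$$
Let $G\in\mathbb R^{(n+p)\times p}$ have full column rank, and use coordinates in which $G=[0\ \ I_p]^\top$. Write $\bar x=(x,d)$ and $\bar f=(f,f')$. Assume $\bar x_k\in\mathcal X\times\mathcal D$, $u_k\in\mathcal U$ and $\|\bar w_k\|\le\eta$.

The last $p$ state equations impose no constraint, because $\bar d_k$ is free. The remaining equations are exactly (1), with $h=\mu$. Thus (1) includes additive unknown inputs that have no direct feedthrough and no assumed bound.

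### 4.2 Observer Structure

Let $a\ge1$, and put
$$K=K(\tau),\qquad \alpha=\lfloor n(L+1)/\sigma\rfloor,\qquad N=\alpha+\tau+1,\qquad P=(K+1)N.$$
The observer stores the last $N$ data pairs. It chooses centers by the farthest-point rule of Gonzalez [19].

**Algorithm 1.** At each time $k\ge N-1$:

1. Let $\mathcal C_k$ be the set of values $z_{k-\tau}$ of the $\eta$-compatible sequences on $[k-N+1,k]$.
2. Choose $\hat z_1\in\mathcal C_k$. For $i=2,\dots,K+1$, choose $\hat z_i\in\mathcal C_k$ farthest from $\{\hat z_1,\dots,\hat z_{i-1}\}$.
3. Let $\delta_k$ be the distance from $\hat z_{K+1}$ to $\{\hat z_1,\dots,\hat z_K\}$.
4. Return the hyperballs of radius $\delta_k$ centered at $\hat z_1,\dots,\hat z_K$.

For every continuous system, $\mathcal C_k$ is compact, contains the true point and is covered by these hyperballs. Genericity is needed only to bound $\delta_k$.

## 5 Observer Design and Analysis

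### 5.1 Counting Compatible Trajectories

Consider finitely many sequences that are $0$-compatible with the same data on $[k_0,k_1]$. Extend their states by $x_{k_1+1}=f(z_{k_1})$. Let $c_k$ be the number of distinct points $z_k$, and let $b_k$ be the number of distinct states $x_k$. Then
$$b_k\le c_k,\qquad b_{k+1}\le c_k.\tag{4}$$

**Lemma 2 (Unfolding in Time).** *Suppose that $\sum_kc_k\le P$ and that $F$ realizes no pattern of negative freedom with $|\mathsf E|\le P$. Then*
$$\sum_{k=k_0}^{k_1}(ac_k-q)\le n\chi,\qquad\text{where}\quad \chi=\sum_{k=k_0}^{k_1+1}b_k-\sum_{k=k_0}^{k_1}c_k.\tag{5}$$

One would expect this inequality if an independent generic system were used at every step. The lemma shows that it holds for a single time-invariant system, whatever equilibria, cycles or crossings the trajectories contain.

### 5.2 Observers of Optimal Order

**Theorem 1 (Sufficiency).** *Let $l>p+s$ and $\tau\ge0$, and let $r\ge P$ be an integer. There are an open and dense set $\mathcal G\subset C^r$ and an exponent $\gamma>0$ with the following property. For each $F\in\mathcal G$ there is a constant $C$ such that Algorithm 1, of order $K(\tau)$, satisfies*
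$$\delta_k\le C\eta^\gamma$$
*for all $\eta\ge0$, all $k\ge N-1$ and all data generated by (1).*

*The exponent depends only on $n,m,p,l,s,\tau$. For each $D\ge2P$, the set $\mathcal G$ contains all of $\Theta_D$ except a thin subset.*

Write $K_\infty=\lfloor(2nL+q)/(n+a)\rfloor$.

**Theorem 2 (Necessity).** *Let $r\ge1$. In each case below, the conclusion holds on a nonempty subset of $C^r$ that is open even in the supremum norm.*

1. *If $l>p+s$ and $\tau\ge0$, there are $K(\tau)$ sequences on $(-\infty,\tau]$, $0$-compatible with the same data, whose points at time $0$ are distinct.*
2. *If $l>p+s$, there are $K_\infty$ such sequences on the whole time axis.*
3. *If $l\le p+s$, there is a family of such sequences on the whole time axis whose states at time $0$ fill a ball.*

Shift these sequences so that time $0$ becomes time $k-\tau$. In case 1, an observer of order below $K(\tau)$ must put two of the points in one hyperball. Its worst-case radius is therefore bounded away from zero at every $k\ge\tau$, even without noise. Cases 2 and 3 give obstructions that no delay can remove. Together with Theorem 1, this solves Problem 1.

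**Corollary 1.** *The optimal order is finite if and only if $l>p+s$. In that case:*

1. *Without delay, it is $\lfloor(q+nL)/a\rfloor$.*
2. *For $\tau\ge nL/\sigma$, it is $K_\infty\le2L-1$, with equality if $n\ge m+p+s$.*
3. *It equals one if and only if $l>2p+2s+m$ and $\tau\ge\lfloor n/(l-2p-2s-m)\rfloor$.*

The value $2L-1$ has a simple origin. There can be $L$ indistinguishable pasts and $L$ indistinguishable futures. The transitions that join them can form a tree on $2L$ vertices, which has $2L-1$ edges.

**Corollary 2 (Additive Unknown Inputs).** *Let $l>p+s$ and $r\ge P$. For (3), with $G$ fixed and $(\bar f,\mu)$ generic in $C^r$, the optimal order for enclosing $\bar x_{k-\tau}$ is $K(\tau)$. For $k\ge N$, the input $\bar d_{k-\tau-1}$ is enclosed by $K(\tau)^2$ hyperballs of radius $O(\eta^\gamma+\eta)$.*

**Remark 1.** If $p=0$, trajectories cannot branch, and Step 1 of the proof of Theorem 1 shows that $L$ hyperballs suffice without delay. If also $s=0$ and $l>m$, the state is determined by $\lfloor2n/(l-m)\rfloor+1$ samples. This agrees with the classical counts in [3, 4, 7].

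### 5.3 Radii of Estimates

The exponent in Theorem 1 is explicit but small, and we do not claim that it is optimal. For one hyperball it can be replaced by one, at no cost in sensors or delay.

**Theorem 3 (Linear Radii).** *In Theorem 1, suppose that $K(\tau)=1$. Then $\mathcal G$ can be chosen so that $\delta_k\le C\eta$.*

## 6 Illustration and Comparison

The table evaluates (2) for $n=10$, $m=0$, $p=1$ and $l=10$.

| Attacked sensors $s$ | $\tau=0$ | $\tau=2$ | $\tau=5$ | Large $\tau$ |
|---|---|---|---|---|
| 3 | 3 | 2 | 1 | 1 |
| 4 | 6 | 3 | 3 | 3 |
| 6 | 13 | 6 | 5 | 5 |
| 8 | 110 | 43 | 26 | 19 |

An adversary who controls one input and a moving set of eight of the ten sensors can thus sustain at most 19 candidates once the delay is large. With nine attacked sensors there is no finite bound.

For $s=0$, a generic linear system with $l>p$ has no invariant zeros, and one hyperball suffices. For nonlinear systems the corresponding threshold is $l>2p+m$. In the range $p<l\le2p+m$, there is an open set of systems on which no single-hyperball observer has vanishing radii, whatever its design. A number of hyperballs independent of $n$ still suffices generically.

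## 7 Conclusion and Future Work

We determined the exact trade-off between sensors, attacks, delay and the order of set-valued observers for generic smooth systems on a bounded box. Genericity refers to the dynamics and the output map together, including their dependence on the known input. Plants with further imposed structure may behave differently.

Two questions remain open here: the best Hölder exponent when several hyperballs are needed, and the efficient computation of their centers.

## A Appendix

We use two standard facts.

**(F1)** Suppose that each point of a semialgebraic set of dimension at most $t$ determines, semialgebraically, more than $t$ independent affine equations on $\theta\in\Theta_D$. Then the $\theta$ that solve at least one of these systems form a thin set.

Indeed, the incidence set has dimension less than $\dim\Theta_D$. Neither projection nor Zariski closure increases dimension [20].

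**(F2)** Let $M$ be a surjective matrix. Let $\Phi$ be continuous with $\|\Phi(\zeta)-M\zeta\|\le\varepsilon$ on the set $\{M^\dagger(\beta+o):\|o\|\le\varepsilon\}$. Then $\Phi(\zeta)=\beta$ has a solution in that set.

This follows from Brouwer's theorem, applied to $o\mapsto-(\Phi-M)(M^\dagger(\beta+o))$.

We also record an equivalent form of (2). The number $K(\tau)$ is the largest integer $c\ge L$ such that
$$(ac-q)+\tau(ab-q)^+\le n(L+b-c)\quad\text{for some }b\in\{L,L+1,c\}\text{ with }b\le c.\tag{6}$$
Indeed, $c=b=L$ always qualifies. For $c\ge L+1$, the three choices of $b$ give
$$(n+a)c\le2nL+q,\qquad (n+a)c\le2nL+q+n-\sigma\tau,\qquad (\tau+1)(ac-q)\le nL.$$

### A.1 Proof of Lemma 1

Deleting unused elements of $\mathsf V,\mathsf U,\mathsf Y$ does not increase the freedom. Hence only finitely many patterns need to be considered.

Polynomials of degree $P-1$ can take arbitrary values at $P$ distinct points. For a fixed assignment, the $n|\mathsf E|+|\mathsf S|$ equations are therefore independent affine conditions on the system. They outnumber the unknowns, so (F1) applies. ∎

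### A.2 Proof of Lemma 2

Let $E_k$ be the set of points at time $k$, and let $V_k$ be the set of states. For each $z\in E_k$, choose a set $S_k(z)$ of $l-s$ sensors on which $h(z)$ agrees with $y_k$. Define multiplicities for five types of object:
$$\omega(x)=\#\{k:x\in V_k\},\qquad \omega(u)=\#\{k:u_k=u\},\qquad \omega(j,y)=\#\{k:y_{k,j}=y\},$$
$$\omega(z)=\#\{k:z\in E_k\},\qquad \omega(z,j)=\#\{k:z\in E_k,\ j\in S_k(z)\}.$$
If $z=(x,u,d)\in E_k$, then $x\in V_k$, $f(z)\in V_{k+1}$ and $u=u_k$. If also $j\in S_k(z)$, then $h_j(z)=y_{k,j}$. Hence
$$\omega(z)\le\min\{\omega(x),\omega(f(z)),\omega(u)\},\qquad \omega(z,j)\le\min\{\omega(z),\omega(j,h_j(z))\}.\tag{7}$$

We decompose $\omega$ into level sets, as in the Lovász extension [21]. For $t\ge1$, let $\mathsf V_t,\mathsf U_t,\mathsf Y_t,\mathsf E_t,\mathsf S_t$ be the objects of the five types that have multiplicity at least $t$. By (7), the maps
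$$\mathrm{tail}(z)=x,\qquad\mathrm{head}(z)=f(z),\qquad\mathrm{in}(z)=u,\qquad\mathrm{out}(z,j)=(j,h_j(z))$$
make these sets a pattern. The system $F$ realizes it, so its freedom is nonnegative.

Sum the freedoms over $t$. Each object is counted as often as its multiplicity, which gives
$$0\le n\sum_kb_k+(m+l)(k_1-k_0+1)+\big(p-n-(l-s)\big)\sum_kc_k.$$
This is (5). ∎

### A.3 Proof of Theorem 1

Call $F$ *separating* if, among any $K+1$ sequences that are $0$-compatible with common data on $[-\alpha,\tau]$, two agree at time $0$.

**Step 1: A system that satisfies the pattern hypothesis of Lemma 2 is separating.**

Suppose that $c=K+1\ge L+1$ such sequences are distinct at time $0$. Let $[k_0,k_1]$ be the maximal subinterval of $[-\alpha,\tau]$ that contains $0$ and on which $c_k\ge L+1$. Apply Lemma 2 to this interval. Every term on the left of (5) is at least $\sigma$.

For $k_0\le i\le0<j\le k_1+1$, we have
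$$\chi\le b_i+b_j-c.\tag{8}$$
To see this, use $b_k\le c_k$ for $k<i$ and for $0<k<j$. Use $b_k\le c_{k-1}$ for $i<k\le0$ and for $k>j$. Only $b_i$, $b_j$ and $c_0=c$ remain unmatched.

Suppose first that $k_0=-\alpha$. Let $b=c_i$ be the minimum of $c_k$ over $[-\alpha,0]$. By (4) and (8), $\chi\le b$. Hence $(\alpha+1)(ab-q)\le nb$. The function $b/(ab-q)$ is decreasing for $b\ge L+1$, so
$$\alpha+1\le n(L+1)/\sigma.$$
This contradicts the choice of $\alpha$. Therefore $k_0>-\alpha$, and $b_{k_0}\le c_{k_0-1}\le L$.

If $k_1<\tau$, then also $b_{k_1+1}\le c_{k_1+1}\le L$. Now (5) and (8) give $ac-q\le n(2L-c)$. This is (6) with $b=L$.

If $k_1=\tau$, let $b=c_{j-1}\in[L+1,c]$ be the minimum of $c_k$ over $[0,\tau]$. Then $b_j\le b$, so
$$(ac-q)+\tau(ab-q)\le n(L+b-c).$$
This inequality is affine in $b$. It therefore also holds for $b=L+1$ or for $b=c$.

In both cases $c=K+1$ satisfies (6), a contradiction.

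**Step 2: The interior $\mathcal G$ of the set of separating systems is dense in $C^r$.**

Let $D\ge2P$, and let $\theta\in\Theta_D$ lie outside the closure of the thin set of Lemma 1. Let $F$ be close to $\theta$ in $C^r$. Take any $K+1$ sequences on $[-\alpha,\tau]$ that are $0$-compatible for $F$ with common data.

Interpolate at their $P$ points and put $\theta'=\theta+\mathcal K(F-\theta)$. By Proposition 1, $\theta'\in\Theta_D$ is close to $\theta$, uniformly in the points. So $\theta'$ avoids the thin set and is separating. It agrees with $F$ at all the points, so the sequences are also $0$-compatible for $\theta'$. Two of them therefore agree at time $0$.

Thus $\theta\in\mathcal G$. Polynomials are dense in $C^r$, and thin sets are nowhere dense in $\Theta_D$. Hence $\mathcal G$ is dense.

**Step 3: Radii.**

Fix $F\in\mathcal G$, a small $\eta>0$, and $K+1$ sequences on $[-\alpha,\tau]$ that are $\eta$-compatible with common data. Implied constants below do not depend on $\eta$, the sequences or the data.

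Form $\nu+l$ lists of real numbers: the values of each coordinate at the $P$ points, and the $N$ readings of each sensor. There are at most $Q=(\nu+l)P^2$ distances between entries of a common list. The $Q+1$ intervals
$$(\varepsilon,\varepsilon^{1/P}],\qquad\varepsilon=\eta^{P^{-j}},\quad j=0,\dots,Q,$$
are disjoint, so one of them contains none of these distances. Fix its $\varepsilon$. Then $\eta\le\varepsilon\le\eta^\gamma$, where $\gamma=P^{-Q}$.

For small $\eta$ we have $2\varepsilon<\varepsilon^{1/P}$. Being within $\varepsilon$ is then an equivalence relation on each list. Replace every entry by a fixed representative of its class. The rounded sequences stay in $\mathcal Z$ and are $O(\varepsilon)$-compatible with the rounded data, with the same sensor sets. Distinct rounded entries of a list differ by more than $\varepsilon^{1/P}$.

Exact compatibility prescribes values for certain components of the system at the rounded points. These prescriptions are consistent. Indeed, two prescriptions for one component at one point are rounded entries of the same list. Both are within $O(\varepsilon)$ of the actual value, so they are equal when $\eta$ is small.

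Each rounded point has a Lagrange polynomial that is a product of at most $P-1$ affine factors with denominators larger than $\varepsilon^{1/P}$. All prescriptions can therefore be met by adding to $F$ a polynomial of $C^r$ norm
$$O\big(\varepsilon\cdot\varepsilon^{-(P-1)/P}\big)=O(\eta^{\gamma/P}).$$
For $\eta\le\eta_0(F)$, the corrected system is separating. Two of the points at time $0$ then have the same rounding, so they were within $\sqrt\nu\,\eta^\gamma$ of each other.

The successive distances in Algorithm 1 are nonincreasing, so its $K+1$ points are pairwise at least $\delta_k$ apart. Hence $\delta_k\le\sqrt\nu\,\eta^\gamma$ for $0<\eta\le\eta_0$. For $\eta=0$, separation gives $\delta_k=0$. For $\eta>\eta_0$, use $\delta_k\le\operatorname{diam}\mathcal Z$ and enlarge $C$. ∎

### A.4 Proof of Theorem 2

Translate coordinates so that $0$ is interior to $\mathcal Z$. For part 1, put $c=K(\tau)$ and choose $b$ as in (6). Let $g=L+b-c$. Then $1\le g\le L$: this is immediate if $c=L$, and otherwise the left side of (6) is positive.

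**Step 1: A forest.**

Write $c=\kappa_1+\dots+\kappa_g$ with positive integers that differ by at most one. Since $g\le L\le c$, there are integers $1\le i_j\le\kappa_j$ with sum $L$. For each $j$, take a spanning tree of the complete bipartite graph with $i_j$ *sources* and $\kappa_j+1-i_j$ *sinks*. Direct its edges from sources to sinks, and assign them to time $0$.

The resulting forest has $L$ sources, $c$ edges and $b$ sinks. Attach to each sink a directed path with one edge at each of the times $1,\dots,\tau$.

For a set $\mathcal A$ of trees and a set $\mathcal B$ of times, let $E(\mathcal A,\mathcal B)$ count the edges of those trees at those times. We claim that
$$aE(\mathcal A,\mathcal B)\le n|\mathcal A|+q|\mathcal B|.\tag{9}$$

We use the following observation. If at most $L$ real numbers differ pairwise by at most $a$ and have sum at most $q$, then every subsum is at most $q$. This is clear if all are nonnegative. Otherwise each is less than $a$, and $aL\le q$.

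- If $b=L$, apply the observation to the numbers $a\kappa_j-n$. It shows that time $0$ contributes at most $n|\mathcal A|+q$ to the left of (9). Every later time contributes at most $aL\le q$.
- If $b=L+1$ and $\mathcal A$ omits a tree, the same argument applies, since at most $L$ of the paths belong to $\mathcal A$. If $\mathcal A$ contains all trees, every time contributes more than $q$. The worst case is then $\mathcal B=[0,\tau]$, which is (6).
- If $b=c>L$, then $g=L$, and tree $j$ has $\kappa_j$ edges at every time. Apply the observation to the numbers $a\kappa_j-n/(\tau+1)$, and sum over $\mathcal B$.

This proves (9).

**Step 2: Independent linear equations.**

Introduce an unknown $\xi_j\in\mathbb R^n$ for each tree and an unknown $(u_k,y_k)\in\mathbb R^q$ for each time. By (9) and Hall's marriage theorem, each edge can be given $a$ scalar unknowns from its own tree or its own time, with no unknown used twice.

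For an edge $e$ of tree $j$ at time $k$, choose a set $S_e$ of $l-s=a+p$ sensors that includes those whose readings were given to $e$. Setting the unknowns given to $e$ equal to zero yields $a$ equations of the form
$$A_e\xi_j+B_eu_k+C_e(y_k)_{S_e}=0.\tag{10}$$
Taken over all edges, these equations are independent. Perturb each $C_e\in\mathbb R^{a\times(a+p)}$ slightly so that it has rank $a$. The equations remain independent. Let the $p$ columns of $H_e$ be a basis of $\ker C_e$.

Add a loop at each source. Since $aL\le q$, the same procedure gives these $L$ loops independent equations of the form (10) in a single pair $(u,y)$, with $A_e=0$.

**Step 3: The system.**

Give all edges and loops distinct interior points $d_e\in\mathcal D$. Near $(0,0,d_e)$, define
$$f(z)=\begin{cases}x&\text{for a forest edge},\\2x&\text{for a loop},\end{cases}\qquad h_{S_e}(z)=-C_e^\dagger(A_ex+B_eu)+H_e(d-d_e).\tag{11}$$
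Set the other outputs to zero. Multiply these local maps by smooth cutoff functions that have small disjoint supports and equal one near $(0,0,d_e)$. Their sum is a smooth system $F_0$ with $f_0(\mathcal Z)\subset\operatorname{int}\mathcal X$.

Let $F$ be any continuous system within $\varepsilon$ of $F_0$, where $\varepsilon$ is small. Take as unknowns a state for each vertex, a deviation $d-d_e$ for each forest edge, and the data at times $0,\dots,\tau$. For each forest edge $e$ at time $k$, let $z_e$ be formed from its tail state, $u_k$ and its value of $d$. Impose
$$f(z_e)-x_{\mathrm{head}(e)}=0,\qquad h_{S_e}(z_e)-(y_k)_{S_e}=0.\tag{12}$$

For $F_0$, the left sides form a linear map near the origin. This map is surjective. Indeed, given any right-hand side:

- The state equations can be solved along each tree, leaving a common translation $\xi_j$ of its states free.
- After multiplication by $C_e$, the output equations become an inhomogeneous form of (10), which is solvable.
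- The remaining output errors lie in $\ker C_e$, and the choice of $d$ removes them.

By (F2), the equations (12) for $F$ have a solution of size $O(\varepsilon)$.

**Step 4: The infinite past.**

Fix a small $\rho>0$. Suppose that $L$ states of norm at most $\rho$ are given, one for each source. Consider the equations asking that they have predecessors near the $L$ loop points, with common data $(u,y)$.

By (11), the linear part is block diagonal. One block is $2I$ on the states. The other is surjective in the remaining unknowns. By (F2), there are predecessor states of norm at most $\rho/2+O(\varepsilon)\le\rho$, with the remaining unknowns of size $O(\varepsilon)$. This step can be repeated indefinitely, starting from the source states found in Step 3.

Each edge at time $0$ now extends backward through the history of its source and forward along the path from its sink. This gives $c$ sequences that are $0$-compatible with common data on $(-\infty,\tau]$. Their inputs at time $0$ are within $O(\varepsilon)$ of distinct points $d_e$. This proves part 1. Since $f(\mathcal Z)\subset\mathcal X$, each sequence can also be continued inside the box.

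**Step 5: Parts 2 and 3.**

For part 2, take $c=K_\infty$ and $b=L$. Instead of a path, attach a loop to each sink. Give these $L$ loops output maps as for the source loops, and put $f=0$ near their points. Given $L$ states of norm at most $\rho$, (F2) provides inputs and common data that satisfy the output equations. The next states have norm at most $\varepsilon\le\rho$. The sequences therefore continue forever with common data.

For part 3, let the first $l-s\le p$ outputs of $F_0$ be $d_1,\dots,d_{l-s}$. Let $f_0$ depend only on $x$, equal $2x$ near $0$, and take values in $\operatorname{int}\mathcal X$. Use the data $u_k=0$, $y_k=0$. For every nearby $F$, (F2) gives each state of norm at most $\rho$ a compatible predecessor of norm at most $\rho$. It also gives each state in $\mathcal X$ a compatible input, and the successor lies in $\mathcal X$. Every state of norm at most $\rho$ thus lies on a compatible sequence on the whole time axis. ∎

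### A.5 Proofs of Corollaries 1 and 2

The finiteness criterion follows from Theorems 1 and 2. For $\tau=0$, the weakest condition in (6) is the one with $b=c$. It reads $ac-q\le nL$.

If $\sigma\tau\ge nL$ and $b\ge L+1$, the left side of (6) exceeds $nL$, while the right side is at most $nL$. So only $b=L$ is possible, and $K=K_\infty$. Since $q<a(L+1)\le2aL$, we have $K_\infty\le2L-1$. Equality holds when $n\ge(2L-1)a-q$, and
$$(2L-1)a-q\le q-a=m+p+s.$$

Finally, $K=1$ requires $L=1$, that is, $l>2p+2s+m$. Then $\sigma=l-2p-2s-m$, and each term of (2) is at least two exactly when $\sigma(\tau+1)\le n$. This proves Corollary 1.

The map $(\bar f,\mu)\mapsto(f,\mu)$ of Section 4.1 is a coordinate projection. Preimages of open and dense sets are therefore open and dense, and preimages of nonempty open sets are nonempty and open. So Theorems 1 and 2 transfer to (3).

Moreover, $\bar d_{k-1}$ is within $\eta$ of $d_k-f'(\bar x_{k-1},u_{k-1})$, and $f'$ is Lipschitz. Pairing the hyperballs from two consecutive times proves Corollary 2. ∎

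### A.6 Proof of Theorem 3

Here $P=2N$ and
$$\sigma=l-2s-2p-m\ge1,\qquad\sigma(\tau+1)>n,\qquad\sigma(\alpha+1)>2n.\tag{13}$$
Fix $D\ge2P$. Call $\theta=(f,h)\in\Theta_D$ *unstable* if there are systems $F_i\to\theta$ in $C^1$, numbers $\eta_i>0$, and pairs of sequences on $[-\alpha,\tau]$ such that:

- the $i$th pair is $\eta_i$-compatible for $F_i$ with common data;
- its differences $\Delta_k^i$ satisfy $\|\Delta_0^i\|/\eta_i\to\infty$.

If $\theta$ is not unstable, a bound $\|\Delta_0\|\le C\eta$ holds on a $C^1$ neighborhood of $\theta$. It therefore suffices to show that the unstable systems form a thin set. The union of these neighborhoods over all $D\ge2P$ can then serve as $\mathcal G$.

**Step 1: Limits.**

Let $\theta$ be unstable. Since $\mathcal Z$ is bounded, $\eta_i\to0$. Pass to a subsequence along which the sensor sets are constant and all points, directions and ratios below converge, possibly to infinity. The limit sequences $z_k,z_k'$ satisfy the state equation of $\theta$ exactly.

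Let $I$ be the maximal interval containing $0$ on which $\|\Delta_k^i\|/\eta_i\to\infty$. For $k\in I$, define a linear functional $\phi_k$ on scalar polynomials of degree at most $D$:

- If $z_k\ne z'_k$, it is the *chord* $\phi_k(g)=g(z_k)-g(z'_k)$. The two points have the same $u$-part.
- If $z_k=z'_k$, it is the *tangent* $\phi_k(g)=\mathrm Dg(z_k)\zeta_k$, where $\zeta_k=\lim_i\Delta^i_k/\|\Delta_k^i\|$. This vector has zero $u$-part.

We apply $\phi_k$ to vector maps componentwise. Call $k$ a *split* if $\phi_k(x)=0$, where $x$ denotes the coordinate map. Subtracting the equations of the two sequences, normalizing and passing to the limit gives:

**(a)** $\phi_k(h_j)=0$ for at least $l-2s$ sensors $j$.

**(b)** If $k,k+1\in I$ and $\phi_k$ is a tangent, one of three cases holds, according to whether $\|\Delta_{k+1}^i\|/\|\Delta_k^i\|$ tends to zero, to infinity or to a positive number. In the first, $\phi_k(f)=0$. In the second, $k+1$ is a split. In the third, $\phi_{k+1}$ is a tangent, and rescaling the tangents in order of time gives $\phi_k(f)=\phi_{k+1}(x)$.

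**(c)** If $I$ starts after $-\alpha$, its first time is a split. If $I$ ends before $\tau$, then $\phi_k(f)=0$ at its last time.

There are finitely many combinatorial possibilities for these objects, including the coincidences among the points. We fix one and apply (F1).

**Step 2: An interval of independent functionals.**

Let $J\subset I$ be an interval of $M$ times whose functionals are linearly independent. Suppose they comprise $M_c$ chords and $M_t$ tangents, and involve $v$ distinct points. Then $v\le2M_c+M_t$. The chords form a forest on these points, with $v-M_c\le M$ components.

Take as unknowns the $(x,d)$-parts of the points and of the tangent vectors, and one value of $u$ for each component. Their number is
$$(n+p)(v+M_t)+m(v-M_c).$$
As equations on $\theta$, prescribe $f$ at each point, prescribe $\phi_k(f)$ for each tangent, and impose (a). Their number is
$$n(v+M_t)+(l-2s)M.$$
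These equations are independent, because values and gradients at $P$ distinct points can be prescribed freely in degree $2P-1$. They exceed the unknowns by at least
$$(l-2s)M-2pM-mM=\sigma M.$$

By the state equation and (b), the prescribed values are functions of the unknowns, with two exceptions.

First, a tangent followed in $J$ by a split may need $n$ extra unknowns for $\phi_k(f)$. The split condition removes $n$ unknowns in return. These removals are independent. Indeed, since the chords form a forest, the linear map from the $x$-parts of the points and tangent vectors to $(\phi_k(x))_{k\in J}$ is surjective.

Second, the last time of $J$ may need up to $2n$ extra unknowns, for $f(z_k)$ and $\phi_k(f)$.

**Step 3: All functionals on $I$ are independent.**

Take $J=I$. The excess of equations over unknowns is at least $\sigma M-2n$. By (c), this bound increases by $n$ if $I$ starts after $-\alpha$, and by another $n$ if $I$ ends before $\tau$.

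If $I$ starts at $-\alpha$, then $M\ge\alpha+1$. If it ends at $\tau$, then $M\ge\tau+1$. By (13), the excess is positive in every case.

**Step 4: The functionals on $I$ are dependent.**

Take a minimal dependent subinterval $[j,t+1]$, and put $J=[j,t]$. Then
$$\phi_{t+1}=\sum_{k\in J}\lambda_k\phi_k,\qquad\lambda_j\ne0.$$
The points of $\phi_{t+1}$ are among those of $J$. So $f(z_t)$ and $f(z'_t)$ need no extra unknowns.

If $\phi_{t+1}$ is a chord, it is a signed sum of chords, and there are finitely many choices of $\lambda$. If it is a tangent, the coefficients add at most $M$ unknowns. In that case we remove one unknown by scaling all tangents by a common factor so that $\|\zeta_j\|=1$.

By (b), the value $\phi_t(f)$ is now a function of the unknowns, unless $\phi_t$ is a tangent and $t+1$ is a split. In that case we add $n$ unknowns and impose
$$\sum_{k\in J}\lambda_k\phi_k(x)=0.$$
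Since $\lambda_j\ne0$, these $n$ conditions are independent of the split conditions used in Step 2, all of which occur at times after $j$.

The excess is therefore at least $\sigma M-(M-1)\ge1$. In both Step 3 and Step 4, (F1) confines $\theta$ to a thin set. ∎
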